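# A Parallelism Rule for Global Minima and Applications to Monge's Problem for Costs Concave in the Displacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two proper lower semicontinuous functions on $\mathbb R^n$ are tilted by the same linear form, the set of global minimizers of the second is parallel to that of the first, unless the latter lies in a fixed Lebesgue null set. We deduce that Monge's problem of maximizing $\int f(x-Tx)\,d\mu$ has a solution for every finite convex function $f$, in particular for every norm, provided that $\mu$ is absolutely continuous and the marginals satisfy an integrability condition. Optimal maps are dense among optimal plans, and for finite second moments a quadratic perturbation selects one of them. Existence and density extend to matching for teams with twisted nondegenerate data and a production cost that is only lower semicontinuous and coercive. We also characterize the maps that have a polar factorization through a given absolutely continuous measure.

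**Key words:** Global minimizer, deconvolution, Monge problem, repulsive cost, multi-marginal transport, polar factorization.

## 0. Introduction

Given a convex function $f:\mathbb R^n\to\mathbb R$ and probability measures $\mu,\nu$, consider the problem

$$\text{maximize }\int f(x+Tx)\,d\mu(x)\ \text{ over the Borel maps } T \text{ with } T_\#\mu=\nu. \tag{1}$$

After a reflection of $\nu$, this is Monge's problem for the cost $-f(x-y)$, an arbitrary concave function of the displacement. (Concave functions of the distance [15] form a different class.) The dual constraint reads $h(x)+g(u)\ge f(x+u)$. For a given $g$, the best $h$ is the deconvolution

$$(f\boxminus g)(x)=\sup\{f(x+u)-g(u):u\in\operatorname{dom}g\},$$

and an optimal transport must send $x$ into the set $A_0(x)$ where this supremum is attained.

Volle [27] developed a calculus of global minima and obtained from it, under suitable assumptions,

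$$\partial(f\boxminus g)(x)=\operatorname{co}\bigcup_{u\in A_0(x)}\partial f(x+u).$$

The inclusion $\supset$ always holds. Where $f\boxminus g$ is differentiable, it forces $f$ to have the same slope at all points of $x+A_0(x)$. For strictly convex $f$ this leaves only one destination, which is the usual way of solving (1): see [3], [16] for the quadratic case, [20] for strictly convex $f$, and the survey [11]. Degenerate quadratic forms are covered by [13].

When $f$ has flat pieces, as every norm does, the argument stops. For the problem of *minimizing* a convex cost, the corresponding difficulty was overcome in [10] for all norms and in [2] for general convex costs; see also [1], [7]. We know of no such general result for the maximization problem.

In Section 1 we show that, for almost every $x$, the set $A_0(x)$ is parallel to the flat piece of $f\boxminus g$ through $x$. This is a case of a rule for global minima that needs no convexity (Theorem 1.1). Thus, wherever there is a choice of destinations, there is a continuum of interchangeable sources among which to distribute them.

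In Section 2 we solve (1) and its multi-marginal version for every finite convex $f$. We assume only that the first marginal is absolutely continuous and that the integrability condition (4) holds (Theorem 2.3). Existence follows from a theorem on a larger class of upper envelopes (Theorem 2.1). The same rule gives necessary and sufficient conditions for the existence and the uniqueness of polar factorizations (Theorem 2.5).

We write $|A|$ for Lebesgue measure, $\mathcal H^n$ for Hausdorff measure, $\|\cdot\|$ for the Euclidean norm, $I_C$ for the indicator function of $C$, and $h^*$ for the Legendre–Fenchel conjugate. For a proper function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ we put

$$F_h(p)=\operatorname{argmin}\,(h-\langle\cdot,p\rangle).$$

Let $L(A)$ be the linear span of $A-A$. We say that $A$ is *parallel to* $A'$ if $L(A)\subset L(A')$. This relation is not symmetric. Two known facts will be needed.

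PROPOSITION 0.1. *Let $h$ be proper and lower semicontinuous (l.s.c.), and let $C$ be a closed ball meeting $\operatorname{dom}h$. Then $\varphi=(h+I_C)^*$ is finite and convex, and all its subgradients lie in $C$. If $F_h(p)$ meets $C$, then*

$$\varphi(p)=h^*(p),\qquad \partial\varphi(p)=\operatorname{co}\,(F_h(p)\cap C).$$

*Proof.* The function $k=h+I_C-\langle\cdot,p\rangle$ is l.s.c., minorized, and has bounded domain. By [27, Prop. 1.14], $\partial\varphi(p)=\operatorname{argmin}k^{**}=\operatorname{co}\operatorname{argmin}k$. If $F_h(p)$ meets $C$, then $\operatorname{argmin}k=F_h(p)\cap C$. ∎

PROPOSITION 0.2 (see [14, Ch. 2]). *Let $\varphi,\psi$ be finite convex functions on $\mathbb R^n$.*

(i) *The points that belong to $\partial\varphi(p)$ for two different $p$ form a null set, and $B\mapsto|\partial\varphi(B)|$ is a Radon measure.*

(ii) *For every Borel set $B$, one has $|\partial(\varphi+\psi)(B)|\ge|\partial\varphi(B)|$.*

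## 1. A Parallelism Rule for Global Minima

### 1.1. THE RULE AND THE DECONVOLUTION

The set $F_g(p)$ has at most one point for almost every $p$. This is of no help in (1), since the slopes that occur may all lie in a null set, for instance a dual unit sphere. In the following statement the exceptional set consists of points rather than slopes.

THEOREM 1.1. *Let $h,g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and l.s.c. There is a null set $\mathcal N\subset\mathbb R^n$ such that, for every $p\in\mathbb R^n$,*

$$F_h(p)\not\subset\mathcal N\ \Longrightarrow\ F_g(p)\text{ is parallel to }F_h(p).$$

*Proof.* Fix a closed ball $C$ meeting $\operatorname{dom}h$ and closed balls $C_1,C_2$ meeting $\operatorname{dom}g$. Put $\varphi=(h+I_C)^*$, $\psi_j=(g+I_{C_j})^*$, and

$$B=\{p:\ \psi_1(p)=\psi_2(p),\quad (C_1-C_2)\cap L(\partial\varphi(p))=\emptyset\}.$$

We have $L(\partial\varphi(p))=\bigcup_{k\ge1}k(\partial\varphi(p)-\partial\varphi(p))$. So the second condition fails on a countable union of closed sets, and $B$ is Borel. We claim that

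$$|\partial\varphi(B)|=0. \tag{2}$$

By Proposition 0.2(i), it suffices to show that the compact set $E=\partial\varphi(K)$ is null for each compact $K\subset B$. For $t>0$ and $j=1,2$, let

$$E_j=\partial(\varphi+t\psi_j)(K)=\bigcup_{p\in K}\big(\partial\varphi(p)+t\,\partial\psi_j(p)\big).$$

By Proposition 0.2(ii), $|E_j|\ge|E|$.

Let $z\in E_1\cap E_2$. Write $z=x_j+tu_j$ with $p_j\in K$, $x_j\in\partial\varphi(p_j)$ and $u_j\in\partial\psi_j(p_j)\subset C_j$. If $p_1=p_2$, then $u_1-u_2\in L(\partial\varphi(p_1))$, which the definition of $B$ excludes. So $p_1\ne p_2$. Since $\psi_1=\psi_2$ on $K$, the point $z$ is a subgradient of $\varphi+t\max(\psi_1,\psi_2)$ at both $p_1$ and $p_2$. Proposition 0.2(i) now shows that $E_1\cap E_2$ is null.

With $c$ the maximum of the norm on $C_1\cup C_2$, we obtain

$$2|E|\le|E_1\cup E_2|\le|\{z:\operatorname{dist}(z,E)\le ct\}|.$$

The right side tends to $|E|<\infty$ as $t\to0$. This proves (2).

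Let $\mathcal N$ be the union of the sets $\partial\varphi(B)$ over all triples of balls as above with rational centres and radii. Suppose that $u_1,u_2\in F_g(p)$ and $u_1-u_2\notin L(F_h(p))$, and let $x\in F_h(p)$. Choose rational balls $C\ni x$ and $C_j\ni u_j$ such that $C_1-C_2$ misses $L(F_h(p))$. Proposition 0.1 gives

$$\psi_1(p)=g^*(p)=\psi_2(p),\qquad x\in\partial\varphi(p),\qquad L(\partial\varphi(p))\subset L(F_h(p)).$$

Thus $p\in B$ and $x\in\mathcal N$. ∎

REMARK. The device of fitting two almost disjoint deformations of a set into a small neighbourhood of it appears in [19] and [9], where the deformations follow geodesics towards the target. Here they come from adding convex functions of the slope.

COROLLARY 1.2. *Let $f$ be finite and convex, let $g$ be proper, and assume that $h=f\boxminus g$ is proper. For almost every $x\in\operatorname{dom}h$, the set $A_0(x)$ is parallel to $F_h(\nabla h(x))$.*

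*Proof.* The function $h$ is convex and l.s.c., so it is differentiable at almost every point $x$ of its domain. Put $p=\nabla h(x)$. For $u\in A_0(x)$ we have $\emptyset\ne\partial f(x+u)\subset\partial h(x)=\{p\}$. Hence $x+A_0(x)\subset F_f(p)$, while $x\in F_h(p)$. Apply Theorem 1.1 to $h$ and $f$. ∎

### 1.2. SECTIONS OVER THIN SETS

Call $S\subset\mathbb R^n$ *thin* if it is covered by the sets of nondifferentiability of countably many finite convex functions. Thin sets are null. By [28], they are exactly the sets covered by countably many hypersurfaces that are graphs of differences of convex functions.

PROPOSITION 1.3. *Let $\varphi$ be finite and convex on an open convex subset of $\mathbb R^n$, and let $\Lambda$ be a compact subset of the graph of $\partial\varphi$. If the projection $(p,q)\mapsto p$ maps $\Lambda$ injectively into a thin set, then $\mathcal H^n(\Lambda)=0$.*

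*Proof.* By monotonicity, $(p,q)\mapsto p+q$ maps $\Lambda$ bijectively onto a compact set $E$, with a Lipschitz inverse. It suffices to show that $|E|=0$.

Put $\tilde\varphi=\varphi+\frac12\|\cdot\|^2$. Define $h(p+q)=\langle p+q,p\rangle-\tilde\varphi(p)$ for $(p,q)\in\Lambda$, and $h=+\infty$ off $E$. This function is l.s.c. For $(p,q),(p',q')\in\Lambda$ and $z'=p'+q'$,

$$h(z')-\langle z',p\rangle=\langle z',p'-p\rangle-\tilde\varphi(p')\ge-\tilde\varphi(p).$$

By strict convexity, equality holds exactly when $p'=p$, and then $q'=q$. So $F_h(p)=\{p+q\}$.

Let $\psi_1,\psi_2,\dots$ be the convex functions that define the thin set. For some $k$, the set $F_{\psi_k^*}(p)=\partial\psi_k(p)$ has more than one point. Hence $p+q$ lies in the null set that Theorem 1.1 attaches to $h$ and $\psi_k^*$. ∎

We now replace the inner product by more general couplings. Manifolds are smooth, have no boundary, and carry a fixed countable atlas (the identity chart for $\mathbb R^n$). A *coordinate ball* is a closed ball inside a chart. Null sets and thin sets are defined chart by chart.

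Let $Z$ be an $n$-dimensional manifold, $Y$ a locally compact separable metric space, and $b:Y\times Z\to\mathbb R$ continuous. We use three properties.

- $b$ is *semiconvex in $p$* if, for every compact $K\subset Y$ and every coordinate ball $D$, there is $c$ such that $b(y,\cdot)+c\|\cdot\|^2$ is convex on $D$ for all $y\in K$. The subdifferential $\partial_pb(y,p)$ is then defined and nonempty.
- $b$ is *twisted in $p$* if $y=y'$ whenever $b(y,\cdot)$ and $b(y',\cdot)$ are differentiable at a common point with the same differential.
- A function $b$ that is semiconvex in $p$ is *nondegenerate* if $Y$ is an $n$-dimensional manifold and the following holds. There are a Borel selection $q(y,p)\in\partial_pb(y,p)$ and a locally Lipschitz map $e$, from an open subset of $T^*Z$ to $Y$, with $e(p,q(y,p))=y$ for all $(y,p)$.

All three properties hold, in either variable, for the inner product on $\mathbb R^n$. They also hold for any $C^2$ function with invertible mixed Hessian for which $y\mapsto d_pb$ and $p\mapsto d_yb$ are injective. Finally, they hold for $-d^2/2$ on a complete connected Riemannian manifold, where $e$ is the exponential map [26, Ch. 10].

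A set $\Gamma\subset Y\times Z$ is *$b$-cyclically monotone* if $\sum_jb(y_{\sigma(j)},p_j)\le\sum_jb(y_j,p_j)$ for all finite families $(y_j,p_j)\in\Gamma$ and all permutations $\sigma$. When $(y,p)\in\Gamma$, we call $y$ and $p$ *partners*. The next lemma is the usual Rockafellar–Rüschendorf construction.

LEMMA 1.4. *Let $b$ be semiconvex in $p$ and let $\Gamma$ be $b$-cyclically monotone.*

(i) *For each compact $K\subset Y$ there is a semiconvex $\varphi:Z\to\mathbb R$ such that $\partial_pb(y,p)\subset\partial\varphi(p)$ whenever $(y,p)\in\Gamma$ and $y\in K$. If $b$ is the inner product, $\varphi$ can be taken convex.*

(ii) *If $b$ is also twisted in $p$, the points $p$ with more than one partner form a thin set.*

*Proof.* We may assume that $\Gamma_K=\Gamma\cap(K\times Z)$ contains a point $(y_0,p_0)$. Put

$$\varphi(p)=\sup\sum_{j=0}^k\big(b(y_j,p_{j+1})-b(y_j,p_j)\big),\qquad p_{k+1}=p,$$

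where the supremum is over $k\ge0$ and $(y_1,p_1),\dots,(y_k,p_k)\in\Gamma_K$. Each function under the supremum has the form $b(y,\cdot)+\text{const}$ with $y\in K$, and is nonpositive at $p_0$. So $\varphi$ is finite and semiconvex, and convex in the case of the inner product. Appending $(y,p)\in\Gamma_K$ to the chains shows that $\varphi-b(y,\cdot)$ is minimal at $p$. This gives (i).

If $b$ is twisted, a point where $\varphi$ is differentiable therefore has at most one partner in $K$. Exhausting $Y$ by compact sets gives (ii). ∎

PROPOSITION 1.5. *Let $b$ be semiconvex in $p$ and nondegenerate. Let $E\subset Y$ be Borel, and let $P:E\to Z$ be an injective Borel map with $b$-cyclically monotone graph. If $P(E)$ is thin, then $E$ is null.*

*Proof.* Suppose that $E$ is not null. By Lusin's theorem we may assume that $E$ is compact, that $P$ and $y\mapsto q(y,Py)$ are continuous on $E$, and that $P(E)$ lies in the interior of a coordinate ball $D$.

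Take $\varphi$ from Lemma 1.4(i), with $K=E$, and choose $c$ so that $\varphi+c\|\cdot\|^2$ is convex on $D$. Proposition 1.3 applies to

$$\Lambda=\{(Py,\ q(y,Py)+2c\,Py):y\in E\}.$$

Hence $\{(Py,q(y,Py)):y\in E\}$ is $\mathcal H^n$-null. Its image under the locally Lipschitz map $e$ is $E$, a contradiction. ∎

A Borel map on a measure space is *nowhere injective* if it is injective on no Borel set of positive measure. We record a standard randomization argument in this language.

LEMMA 1.6. *Let $\Omega,Z,Y$ be standard Borel spaces, $m$ a finite measure on $\Omega$, and $P:\Omega\to Z$ nowhere injective. Then almost all conditional measures $m_p$ of $m$ given $P$ are atomless. Every measure $\eta$ on $Z\times Y$ with first marginal $P_\#m$ equals $(P,T)_\#m$ for some Borel map $T$.*

*Proof.* Identify $\Omega$ and $Y$ with Borel subsets of $[0,1]$. Put

$$U(x)=m_{Px}([0,x]),\qquad U^-(x)=m_{Px}([0,x)).$$

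For each rational $r$, the map $P$ is injective on the Borel set $\{U^-<r<U\}$. So $U=U^-$ almost everywhere. Thus almost every $m_p$ is atomless, and $U$ is uniformly distributed under it. Let $R(p,\cdot)$ be the quantile function of the conditional measure of $\eta$ given $p$, and take $T=R(P,U)$. ∎

## 2. Monge's Problem

Let $\mu_0,\dots,\mu_N$ be probability measures on spaces $X_0,\dots,X_N$, and let $s$ be a continuous function of $\xi=(x_0,\dots,x_N)$. A *plan* is a measure on $\prod X_i$ with these marginals. The *value* of the problem is the supremum of $\int s\,d\pi$ over the plans for which the integral is defined, and a plan is *optimal* if it attains the value. A map $T:X_0\to X_1\times\dots\times X_N$ is *optimal* if $\pi_T=(\mathrm{id},T)_\#\mu_0$ is an optimal plan.

### 2.1. UPPER ENVELOPES OF SEPARABLE SURPLUSES

We first consider the surplus of the problem of matching for teams [8]:

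$$s(\xi)=\sup_{p\in Z}\Phi(\xi,p),\qquad \Phi(\xi,p)=\sum_{i=0}^Nb_i(x_i,p)-W(p). \tag{3}$$

Here $X_0$ and $Z$ are $n$-dimensional manifolds, and $X_1,\dots,X_N$ are locally compact separable metric spaces. The $b_i$ are continuous, and $W:Z\to\mathbb R\cup\{+\infty\}$ is proper and l.s.c. We assume:

(H1) $b_1,\dots,b_N$ are semiconvex and twisted in $p$.

(H2) $b_0$ is semiconvex and twisted in $x_0$, semiconvex in $p$, and nondegenerate.

(H3) The set $\{(\xi,p):\xi\in K,\ \Phi(\xi,p)\ge r\}$ is compact for all compact $K$ and all real $r$.

Monge solutions for (3) were obtained in [24] and [21], under hypotheses that give a first order equation for the maximizing $p$ and make the optimal plan unique. Here $W$ may be the indicator function of any nonempty compact set. There is then no such equation, and uniqueness can fail.

THEOREM 2.1. *Assume* (H1)–(H3), *let $\mu_0$ be absolutely continuous, and suppose that the value is finite. Then every optimal plan is a weak limit of plans $\pi_T$ with $T$ an optimal map. In particular, an optimal map exists when the marginals have compact support.*

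*Proof.* By (H3), the supremum in (3) is attained and $s$ is upper semicontinuous. As a supremum of continuous functions, $s$ is therefore continuous. So the last assertion follows from the first. Let $\pi$ be optimal, and consider the closed set

$$\Gamma=\{(\xi,p):\xi\in\operatorname{supp}\pi,\ \Phi(\xi,p)=s(\xi)\}.$$

Let $\Gamma_i$ be its projection to $X_i\times Z$.

*Step 1: each $\Gamma_i$ is $b_i$-cyclically monotone.* Take finitely many $(\xi^j,p^j)\in\Gamma$ and a permutation $\sigma$. Let $\tilde\xi^j$ be $\xi^j$ with $x_i^j$ replaced by $x_i^{\sigma(j)}$. The support of an optimal plan for a continuous surplus with finite value is cyclically monotone, by the usual compactly supported perturbation [15]. Applied to the variable $x_i$ against all the others, this gives

$$\sum_j\Phi(\xi^j,p^j)=\sum_js(\xi^j)\ge\sum_js(\tilde\xi^j)\ge\sum_j\Phi(\tilde\xi^j,p^j).$$

All terms cancel except those in $b_i$.

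Each $\Gamma_i$ is $\sigma$-compact. Hence, in either factor, the points with at least one partner and the points with at least two form $\sigma$-compact sets. Where the partner is unique, it is a Borel function.

*Step 2: the splitting of $X_0$.* Apply Lemma 1.4(ii) to $\Gamma_0$, with the roles of the variables exchanged. It shows that $\mu_0$-almost every $x$ has exactly one partner $Px$. Consequently $(\xi,Px_0)\in\Gamma$ for $\pi$-almost every $\xi$.

Let $S$ be the set of $p$ with several partners in one of $\Gamma_1,\dots,\Gamma_N$. It is Borel, and it is thin by Lemma 1.4(ii). Write $y=(x_1,\dots,x_N)$.

- On $\{Px_0\notin S\}$, the variable $y$ is $\pi$-almost everywhere a Borel function of $Px_0$. There $\pi$ is already induced by a map, which we take as $T$.
- On $X'=\{x:Px\in S\}$, the map $P$ is nowhere injective for $\mu_0$, by Proposition 1.5.

*Step 3: the map on $X'$.* Put $\alpha(x)=b_0(x,Px)$ and $\beta(p,y)=\sum_{i\ge1}b_i(x_i,p)-W(p)$. Then

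$$s(x,y)\ge\alpha(x)+\beta(Px,y),$$

with equality $\pi$-almost everywhere.

Given $\delta>0$, partition $X'$ into countably many Borel sets $E_k$ of diameter at most $\delta$, on each of which $\alpha$ oscillates by at most $1$. By Lemma 1.6, we can define $T$ on $E_k$ so that $(Px,Tx)$ has the same distribution under $\mu_0|_{E_k}$ as $(Px_0,y)$ has under $\pi|_{\{x_0\in E_k\}}$. Then $\pi_T$ is a plan.

Over each $E_k$, the function $\alpha$ is bounded and $\beta$ is therefore integrable. Each of them has the same distribution for $\pi$ and for $\pi_T$. The bound on the oscillation gives

$$\int|\alpha+\beta|\,d\pi_T\le\int|s|\,d\pi+2<\infty.$$

We may thus sum over $k$ and obtain

$$\int s\,d\pi_T\ge\int(\alpha+\beta)\,d\pi_T=\int(\alpha+\beta)\,d\pi=\int s\,d\pi.$$

So $T$ is optimal. Finally, $\pi$ and $\pi_T$ give $y$ the same distribution over each $E_k$. The integrals of a bounded $1$-Lipschitz function against them therefore differ by at most $2\delta$. Let $\delta\to0$. ∎

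Taking $b_i=-d^2/2$ and $W=I_A$ gives the following.

COROLLARY 2.2. *Let $A$ be any nonempty closed subset of a complete connected Riemannian manifold. Let $\mu_0,\dots,\mu_N$ have compact support, with $\mu_0$ absolutely continuous. Then the minimum over all plans of the integral of*

$$\min_{p\in A}\sum_{i=0}^Nd^2(x_i,p)$$

*is attained by a map.*

### 2.2. CONVEX FUNCTIONS OF A SUM

We return to (1), with any number of marginals. To single out one optimal map we use a secondary variational problem, as is customary for convex costs [1]. For this purpose only, we need a theorem of Caravenna and Daneri [6]:

*If $h$ is a finite convex function on $\mathbb R^n$ and $m$ is a finite absolutely continuous measure, then for $(\nabla h)_\#m$-almost every $p$, the conditional measure of $m$ given $\nabla h=p$ is absolutely continuous with respect to Lebesgue measure on the affine hull of $F_h(p)$.*

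That result concerns the faces of one function. Theorem 1.1 adds that the destinations lie in a parallel affine space.

THEOREM 2.3. *Let $f:\mathbb R^n\to\mathbb R$ be convex and $s(\xi)=f(x_0+\dots+x_N)$. Let $\mu_0$ be absolutely continuous, and assume that*

$$\int\big(\|x\|+|f((N+1)x)|\big)\,d\mu_i(x)<\infty\qquad(0\le i\le N). \tag{4}$$

(i) *Optimal maps exist, and their plans are weakly dense in the set of optimal plans.*

(ii) *Assume also that the $\mu_i$ have finite second moments. Among the optimal plans, exactly one maximizes $\int\|x_0+\dots+x_N\|^2d\pi$, and it is induced by a map $T$. If $T_\varepsilon$ is an optimal map for $f+\varepsilon\|\cdot\|^2$, then $T_\varepsilon\to T$ in $L^2(\mu_0)$ as $\varepsilon\downarrow0$.*

*Proof.* (i) The function $s$ lies between an affine function and $\frac1{N+1}\sum_if((N+1)x_i)$. By (4), the functional $\int s\,d\pi$ is finite and weakly continuous on the compact set of plans. So optimal plans exist. Moreover, $s$ has the form (3) with $b_i=\langle\cdot,\cdot\rangle$ and $W=f^*$. Since $f$ is finite, $f^*$ is superlinear and (H3) holds. Theorem 2.1 applies.

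(ii) Write $w=x_0+\dots+x_N$. The functional $\int\|w\|^2d\pi$ is also continuous, so it has a maximizer $\pi$ among the optimal plans. Take $P$ and $\Gamma_i$ from the proof of Theorem 2.1. Put $\rho=P_\#\mu_0$, and disintegrate $\pi=\int\pi_p\,d\rho(p)$ according to the value of $Px_0$. For $\rho$-almost every $p$, we have $p\in\partial f(w)$ $\pi_p$-almost everywhere.

*Step 1: the marginals of $\pi_p$.* Fix $k\in\mathbb N$. Lemma 1.4(i), with the variables exchanged, gives a finite convex $h$ with $P=\nabla h$ almost everywhere on $\{\|P\|\le k\}$. For $i\ge1$, Rockafellar's theorem [25, Thm. 12.25] gives a proper l.s.c. convex $g_i$ such that $x_i\in F_{g_i}(p)$ whenever $(x_i,p)\in\Gamma_i$.

Apply Theorem 1.1 to $h$ and each $g_i$, and the theorem of [6] to $h$. As $k$ is arbitrary, for $\rho$-almost every $p$ there is a linear subspace $L_p$ with two properties:

- each marginal of $\pi_p$ is carried by a translate of $L_p$;
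- the marginal in $x_0$ is absolutely continuous on its translate.

*Step 2: monotonicity.* We claim that, for $\rho$-almost every $p$, all $\xi,\xi'\in\operatorname{supp}\pi_p$ and all $i$,

$$\langle x_i-x_i',\ (w-x_i)-(w'-x_i')\rangle\ge0. \tag{5}$$

Fix $i$. Let $U,U'$ be members of a countable base of bounded open sets such that (5) fails everywhere on $U\times U'$. It suffices to show that

$$\theta=\int\pi_p|_U\otimes\pi_p|_{U'}\,d\rho(p)$$

vanishes. Its two marginals $\theta_1,\theta_2$ are at most $\pi$. Let $\tilde\theta_1,\tilde\theta_2$ be the marginals obtained after exchanging $x_i$ and $x_i'$. Then

$$\pi'=\pi+\tfrac12(\tilde\theta_1+\tilde\theta_2-\theta_1-\theta_2)$$

is a plan.

The exchange replaces $w,w'$ by points $\tilde w,\tilde w'$ with the same sum. For $\theta$-almost every pair, $f$ has a common subgradient at $w$ and $w'$, so that

$$f(\tilde w)+f(\tilde w')\ge f(w)+f(w').$$

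Thus $\pi'$ is optimal. On the other hand, $\|w\|^2+\|w'\|^2-\|\tilde w\|^2-\|\tilde w'\|^2$ is twice the left side of (5), which is negative on $U\times U'$. The choice of $\pi$ forces $\theta=0$.

*Step 3: conclusion.* By Step 1 and (5) with $i=0$, the pairs $(x_0,w-x_0)$ with $\xi\in\operatorname{supp}\pi_p$ form a monotone relation between two translates of $L_p$. A monotone relation is single valued outside a Lebesgue null set [25, Ch. 12]. So $x_0$ determines $w$, $\pi_p$-almost everywhere. When $w=w'$, (5) gives $x_i=x_i'$ for all $i$. Hence almost every $\pi_p$ is induced by a map. Since $p$ is itself a function of $x_0$, the plan $\pi$ is induced by a map $T$.

The average of two secondary maximizers is another one, and so is induced by a map. This proves uniqueness.

For $\pi_\varepsilon=\pi_{T_\varepsilon}$, optimality gives

$$0\le\int s\,d\pi-\int s\,d\pi_\varepsilon\le\varepsilon\Big(\int\|w\|^2d\pi_\varepsilon-\int\|w\|^2d\pi\Big).$$

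Every weak limit point of $\pi_\varepsilon$ is therefore optimal and a secondary maximizer, so $\pi_\varepsilon\to\pi_T$. This implies that $T_\varepsilon\to T$ in $\mu_0$-measure. The components of $T_\varepsilon$ have fixed laws with finite second moments, so the convergence holds in $L^2(\mu_0)$. ∎

COROLLARY 2.4. *Let $f$ be any norm on $\mathbb R^n$. Let $\mu,\nu$ have finite first moments, with $\mu$ absolutely continuous. Then the maximum of $\int f(x-y)\,d\pi$ over the plans from $\mu$ to $\nu$ is attained by a map $T$.*

*If the second moments are finite and $\nu$ is absolutely continuous too, $T$ can be chosen invertible almost everywhere. If in addition $\nu=\mu$, it can be chosen with $T\circ T=\mathrm{id}$ almost everywhere.*

*Proof.* Apply Theorem 2.3 with $x_0=x$ and $x_1=-y$. When both marginals are absolutely continuous, the plan in (ii) is a graph over each variable. When they are equal, its uniqueness makes it invariant under $(x,y)\mapsto(y,x)$. ∎

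REMARK. With three marginals, the problem of *minimizing* $\int\|x_0+x_1+x_2\|^2d\pi$ may have no Monge solution, even for absolutely continuous marginals [17]. So the multi-marginal statement has no counterpart for minimization.

### 2.3. POLAR FACTORIZATION

Let $(\Omega,m)$ be a standard Borel probability space, $u:\Omega\to\mathbb R^n$ a Borel map, and $\lambda$ an absolutely continuous probability measure on $\mathbb R^n$. By [22], there is a proper l.s.c. convex $h$ with $(\nabla h)_\#\lambda=u_\#m$, and $\nabla h$ is unique $\lambda$-almost everywhere. A *polar factorization* of $u$ is a Borel map $\sigma$ such that

$$\sigma_\#m=\lambda,\qquad u=\nabla h\circ\sigma\quad m\text{-almost everywhere}.$$

Brenier [3] proved existence and uniqueness when $u_\#m$ is absolutely continuous. It is enough that $u_\#m$ vanish on thin sets, and Gigli [18] showed that this condition characterizes the measures whose quadratic optimal plans to *all* targets are maps. Burton and Douglas gave a sufficient condition for existence [4] and related uniqueness to the injectivity of $\nabla h$ [5]. Examples without a factorization are in [12]. The following criteria involve only $u$.

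THEOREM 2.5. (i) *The map $u$ has a polar factorization if and only if it sends no Borel set of positive measure injectively into a thin set.*

(ii) *It has exactly one, up to $m$-null sets, if and only if $u_\#m$ vanishes on all thin Borel sets.*

*Proof.* (i) Suppose that $u=\nabla h\circ\sigma$ on a Borel set $A$ which $u$ sends injectively into a thin set. Then $\sigma$ is injective on $A$, so $\sigma(A)$ is Borel. The map $\nabla h$ sends $\sigma(A)$ injectively into a thin set. By Proposition 1.5, $m(A)\le\lambda(\sigma(A))=0$.

Conversely, let $S_0$ be the set of $p$ for which $F_h(p)$ has several points. It is Borel, and thin by Lemma 1.4(ii). Off $u^{-1}(S_0)$, define $\sigma$ almost everywhere as the unique point of $F_h(u)$. On $u^{-1}(S_0)$ the map $u$ is nowhere injective. Lemma 1.6 lets us define $\sigma$ there so that, altogether, $(u,\sigma)_\#m=(\nabla h,\mathrm{id})_\#\lambda$. This identity says that $\sigma$ is a polar factorization.

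(ii) If $u_\#m$ vanishes on thin sets, then $u^{-1}(S_0)$ is null, and $\sigma$ exists and is determined.

Suppose now that a factorization exists and that $m(u^{-1}(S))>0$ for a thin Borel set $S$. By (i) and Proposition 1.5, both $u$ and $\nabla h$ are nowhere injective over $S$. Take $U$ and $R$ from the proof of Lemma 1.6, for the map $u$ and the part of $(\nabla h,\mathrm{id})_\#\lambda$ over $S$. The conditional measures of $\lambda$ over $S$ are atomless, so $R(p,\cdot)$ is injective for almost every $p\in S$. Redefining $\sigma$ on $u^{-1}(S)$ as $R(u,U)$, or as $R(u,1-U)$, gives two different factorizations. ∎

### 2.4. TWO COUNTEREXAMPLES

Let $(B_t)_{0\le t\le1}$ be a typical Brownian path, $G\subset\mathbb R^2$ its graph, and $\rho$ the law of $(t,B_t)$ for uniform $t$. The measure $\rho$ has finite $a$-energy for every $a<3/2$ [23, Ch. 4]. It therefore vanishes on sets of Hausdorff dimension less than $3/2$.

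(1) For the quadratic cost, it suffices that the source vanish on sets of dimension $n-1$ [22]. In Theorem 2.3 this is not enough, even for the Euclidean norm in the plane.

Let $\mu_0$ be the law of $e^{B_t}(\cos2\pi t,\sin2\pi t)$, and let $\mu_1$ be uniform on the unit disc. Both polar angles are uniform. So the plans maximizing $\int\|x_0+x_1\|\,d\pi$ are those for which $x_0$ and $x_1$ lie on the same ray from the origin. Now $x_0$ is a function of its angle. An optimal map would thus make $\|x_1\|$ a function of the angle of $x_1$, which is impossible.

(2) Theorem 2.1 does not extend to a chain of two constrained intermediate variables.

Let $\mu$ be uniform on the unit disc and $\nu$ uniform on $[0,1]^2$. By [22], there is a convex $\varphi$ with $(\nabla\varphi)_\#\rho=\mu$. It can be taken finite because $\mu$ has compact support. Put

$$s(x,y)=\max_{p\in G,\ p'\in[0,1]\times\{0\}}\Big(\langle x,p\rangle+\langle p,p'\rangle+\langle p',y\rangle-\varphi(p)-\tfrac12p_1^2-(p_1')^2\Big).$$

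Then $s(x,y)\le\varphi^*(x)+\frac12y_1^2$, with equality exactly when $x\in\partial\varphi(y_1,B_{y_1})$. Since $\varphi$ is differentiable $\rho$-almost everywhere, the only optimal plan is given by $x=\nabla\varphi(y_1,B_{y_1})$. Under this plan $y_2$ is uniform and independent of $x$, so no optimal map exists.
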